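# Tight Approximation Ratios for Optimization from Structured Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *optimization from structured samples* (OPSS) model, an algorithm must solve a maximum coverage instance that it sees only through random samples $\{S_i,N_G(S_i)\}_{i=1}^t$. Under three assumptions on the sample distribution, Chen, Sun, Zhang and Zhang (2020) placed the best polynomial-time approximation ratio between $\frac12(1-1/e)\approx0.316$ and $\frac12$, and left this gap open. We show that the answer is $\rho^*\approx0.433$, the root of $\rho=1-e^{-(1-\rho)}$ in $(0,1)$. We give an efficient algorithm with ratio $\rho^*$ whose sample complexity does not grow with the number of elements to be covered, and we prove that any larger constant would imply $\mathrm{NP}=\mathrm{RP}$. We further determine the tight ratios when samples have size at most $\beta$ times the budget, and we attain $\rho^*$ under every matroid constraint. Finally, we show that the same assumptions allow no constant approximation for probabilistic coverage functions.

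## 1. Introduction

The maximum coverage problem asks for $k$ sets from a given family whose union is as large as possible. When the family is known, the greedy algorithm achieves the ratio $1-1/e$ (Nemhauser et al., 1978), and this is optimal unless $\mathrm P=\mathrm{NP}$ (Feige, 1998). In many applications the family is unknown, and only records of past choices and their outcomes are available. Balkanski et al. (2017) formalized this situation as *optimization from samples*. They proved that polynomially many records give no constant approximation if each record shows only the number of covered elements.

Chen et al. (2020) showed that the picture changes when a record shows *which* elements were covered. They called this model *optimization from structured samples* (OPSS). Under three assumptions on the sample distribution, their main theorem turns any $\alpha$-approximation for maximum coverage into an $\alpha/2$-approximation from samples. They also proved that $1/2$ cannot be exceeded, even with unlimited running time. The best polynomial-time ratio therefore lies in $[\frac12(1-1/e),\frac12]$, and closing this gap is their first open question.

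An efficient OPSS algorithm faces two obstacles: part of the instance cannot be learned, and the rest is hard to optimize. Since $1/2<1-1/e$, one might hope that only the first obstacle matters. In this paper we show that both matter, because the two parts compete for the same budget, and we determine the resulting ratio exactly.

### 1.1. Model

We use the model of Chen et al. (2020). Let $G=(L,R,E)$ be a bipartite graph with $|L|=n$ and $|R|=m\ge1$. We write $N_G(\cdot)$ for the neighborhood of a node or a set of nodes. The *coverage function* of $G$ is $f_G(S)=|N_G(S)|$ for $S\subseteq L$.

**Definition 1 (OPSS).** Let $\mathcal M\subseteq2^L$ be a constraint and $\mathcal D$ a distribution on $2^L$. An OPSS algorithm knows $L$, $R$ and $\mathcal M$. It receives $\{S_i,N_G(S_i)\}_{i=1}^t$, where the $S_i$ are independent draws from $\mathcal D$, and returns a set $ALG\in\mathcal M$. It *has ratio* $\alpha$ if for every $\delta>0$, every $G$ with $n$ sufficiently large, and every $t$ above a fixed polynomial in $n$, $m$ and $1/\delta$,
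$$\Pr_{S_1,\dots,S_t}\big[\mathbf E[f_G(ALG)]\ge\alpha f_G(OPT)\big]\ge1-\delta .$$
Here $OPT$ maximizes $f_G$ over $\mathcal M$, and the expectation is over the coins of the algorithm.

Unless stated otherwise, the constraint is $\mathcal M_{\le k}=\{S:|S|\le k\}$ with $1\le k\le n$. The three assumptions of Chen et al. are as follows.

**Assumption 1.** A sample $S\sim\mathcal D$ satisfies:

- **1.1 Feasibility.** $S\in\mathcal M$ always.
- **1.2 Polynomially bounded marginals.** For a constant $c$ and all $u\in L$, $\Pr[u\in S]\ge n^{-c}$.
- **1.3 Negative correlation.** For all disjoint $I,J\subseteq L$,
$$\Pr[S\cap(I\cup J)=\emptyset]\le\Pr[S\cap I=\emptyset]\,\Pr[S\cap J=\emptyset].$$

### 1.2. Our Results

For $\beta>0$, let $\rho(\beta)$ be the unique solution in $(0,1)$ of
$$\beta\rho+\ln\frac1{1-\rho}=1,\qquad\text{or equivalently}\qquad\rho=1-e^{-(1-\beta\rho)}.$$
This function is decreasing in $\beta$. Put $\rho^*=\rho(1)=0.43285\ldots$, so that $1-\rho^*$ is the solution of $xe^x=1$.

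**Theorem 1.** *Under Assumption 1, there is a polynomial-time OPSS algorithm with ratio $\rho^*$ for every $k$. It needs $O(\min\{k,m\}\,n^c\log(n/\delta))$ samples. Moreover, any $\alpha$-approximation algorithm $A$ for maximum coverage yields an OPSS algorithm with ratio $\alpha/(1+\alpha)$ that calls $A$ once and otherwise runs in polynomial time.*

In comparison, the algorithm of Chen et al. has ratio $\alpha/2$ and uses $O(\frac{mn^c}{\delta}\log\frac{mn}{\delta})$ samples. The second part of Theorem 1 improves their ratio for every $\alpha<1$, and it gives about $0.387$ at $\alpha=1-1/e$. The first part goes further and is optimal.

**Theorem 2.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time OPSS algorithm has ratio $\rho^*+\epsilon$ under Assumption 1, for any constant $\epsilon>0$. This holds even if $\mathcal D$ is known and all its marginals equal $k/n$.*

Chen et al. also obtained some constant ratio from uniform samples of size $O(k)$. We find the exact dependence on the sample size for general distributions.

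**Theorem 3.** *Fix a rational $\beta>0$ and replace Assumption 1.1 by $|S|\le\beta k$. With unlimited running time, the best constant ratio is $1/(1+\beta)$. In polynomial time it is $\rho(\beta)$, unless $\mathrm{NP}=\mathrm{RP}$.*

| Sample size at most | $k/2$ | $k$ | $2k$ |
|---|---|---|---|
| Unlimited time | $2/3$ | $1/2$ (Chen et al., 2020) | $1/3$ |
| Polynomial time | $\approx0.522$ | $\approx0.433$ | $\approx0.313$ |

Next, the ratio $\rho^*$ extends beyond cardinality constraints. It remains tight by Theorem 2.

**Theorem 4.** *Let $\mathcal M$ be the family of independent sets of a matroid, given by an independence oracle. Under Assumption 1, there is a polynomial-time OPSS algorithm with ratio $\rho^*$.*

Finally, Chen et al. asked about *probabilistic coverage functions*. Here each $u\in S$ covers $v$ independently with probability $\pi_{uv}$, and the objective is the expected number of covered nodes. For the direct analogue of structured samples, the answer is negative.

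**Theorem 5.** *Suppose that each sample reveals $S$ and the random set of nodes it covered. There is a distribution satisfying Assumption 1 over which no algorithm has ratio $2/k$ for probabilistic coverage functions, regardless of running time and number of samples.*

### 1.3. Related Work

The impossibility result of Balkanski et al. (2017) can be avoided by bounding the curvature of the objective (Balkanski et al., 2016), by weakening the benchmark (Rosenfeld et al., 2018), or by enriching the samples (Chen et al., 2020). Chen et al. (2021) extended the last approach to influence maximization, which includes probabilistic coverage. Their constant ratios require a product distribution of seeds, and Theorem 5 shows that Assumption 1 cannot replace this requirement. To our knowledge, $\frac12(1-1/e)$ was the best polynomial-time ratio known under Assumption 1.

We build on several ideas of Chen et al. (2020):

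- They estimate neighborhoods by intersecting samples, and their analysis separates the nodes that are almost always covered from the rest. Chen et al. (2021) make a similar separation using empirical frequencies.
- For uniform distributions, they split the budget between a random set and a surrogate solution, and they subsample solutions that are too large.
- Their $1/2$ bound hides one valuable node among nodes that are always sampled together.

Our algorithms differ in deleting the almost always covered nodes *before* optimizing, and in balancing a subsample against a partial greedy solution.

Our hardness proof combines a block version of their hiding construction with the instances of Feige (1998). It is known that on these instances a fraction $\xi$ of the budget efficiently covers only about $1-e^{-\xi}$ of the optimum. Rubinstein and Zhao (2022) use this property, together with weighted disjoint unions, to study random budgets. For matroids we use the linear relaxation of Ageev and Sviridenko (2004) and the rounding of Calinescu et al. (2011) and Chekuri et al. (2009).

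## 2. Concepts and Tools

Our algorithms need only one consequence of Assumptions 1.2 and 1.3.

**Definition 2 (Exposing distributions).** For $p>0$, a distribution $\mathcal D$ is *$p$-exposing* if for all $I\subseteq L$ and $u\in L\setminus I$,
$$\Pr[u\in S,\ S\cap I=\emptyset]\ge p\Pr[S\cap I=\emptyset].$$

Taking $I=\emptyset$ shows that all marginals are then at least $p$. The next lemma is a form of Lemma 1 of Chen et al. (2020).

**Lemma 1.** *Assumptions 1.2 and 1.3 imply that $\mathcal D$ is $n^{-c}$-exposing.*

*Proof.* Assumption 1.3 with $J=\{u\}$ gives
$$\Pr[u\notin S,\ S\cap I=\emptyset]\le(1-n^{-c})\Pr[S\cap I=\emptyset].$$
Subtract both sides from $\Pr[S\cap I=\emptyset]$. ∎

Unlike negative correlation, Definition 2 is preserved under mixtures of distributions. Our algorithms therefore also apply to data pooled from different sources.

A *greedy step* adds a node of largest marginal value to the current set.

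**Lemma 2 (Nemhauser et al., 1978).** *Let $g$ be a coverage function, let $d\ge1$ and $|O|\le d$, and let $T'$ arise from $T$ by $j$ greedy steps. Then*
$$g(O)-g(T')\le(1-1/d)^j\,\big(g(O)-g(T)\big).$$

For a matroid $\mathcal M$, let $P(\mathcal M)$ be the convex hull of the indicator vectors of its independent sets.

**Lemma 3 (Chekuri et al., 2009, Theorem 1.1).** *Given $z\in P(\mathcal M)$, one can sample in polynomial time a set $T\in\mathcal M$ such that $\Pr[u\in T]=z_u$ for all $u\in L$, and $\Pr[T\cap I=\emptyset]\le\prod_{u\in I}(1-z_u)$ for all $I\subseteq L$.*

The last tool is the gap form of Feige's theorem; see also Manurangsi (2020, Theorem 25).

**Lemma 4 (Feige, 1998).** *Fix $\tau\in(1-1/e,1)$. Given a bipartite graph $F=(L_0,U,E_F)$ and an integer $k$, it is NP-hard to distinguish the following two cases.*

- *Yes: some set of at most $k$ nodes of $L_0$ covers $U$.*
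- *No: every such set covers at most $\tau|U|$ nodes.*

## 3. Tight Approximations for OPSS

In this section we treat the cardinality constraint (Theorem 1 and the positive part of Theorem 3) and then matroid constraints (Theorem 4).

### 3.1. A Tight Algorithm under the Cardinality Constraint

We say that a sample $S_i$ *misses* $v\in R$ if $v\notin N_G(S_i)$. Such a sample certifies that none of its members is adjacent to $v$. Hence the neighborhood of a frequently missed node can be learned. A rarely missed node may be impossible to learn, but a single sample covers almost all such nodes. Algorithm 1 separates the two kinds.

> **Algorithm 1: Splitting the instance**
>
> **Input:** samples $\{S_i,N_G(S_i)\}_{i=1}^t$ and $\eta\in(0,1)$.
>
> 1. Let $H$ be the set of nodes of $R$ missed by at most $\eta t$ samples.
> 2. Let $S^*$ be a sample maximizing $|N_G(S_i)\cap H|$.
> 3. Let $\tilde G=(L,R\setminus H,\tilde E)$, where $(u,v)\in\tilde E$ unless some sample contains $u$ and misses $v$.
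> 4. Return $S^*$ and $\tilde G$.

Every $v\in R\setminus H$ satisfies $N_G(v)\subseteq N_{\tilde G}(v)$. Let
$$B=\{v\in R\setminus H: N_{\tilde G}(v)\ne N_G(v)\}$$
be the set of wrongly learned nodes. For all $T\subseteq L$ we have $N_{\tilde G}(T)\setminus B\subseteq N_G(T)\setminus H\subseteq N_{\tilde G}(T)$, and so
$$|N_G(T)\cap H|+f_{\tilde G}(T)-|B|\ \le\ f_G(T)\ \le\ |H|+f_{\tilde G}(T).\tag{1}$$
Each node of $H$ is covered by at least $(1-\eta)t$ samples. Averaging over the samples gives
$$|N_G(S^*)\cap H|\ge(1-\eta)|H|.\tag{2}$$

Suppose now that all samples have size at most an integer $r\ge1$, and put $\beta=r/k$. Keeping a random $\theta$ fraction of $S^*$ covers about a $\theta$ fraction of $H$. The remaining budget is $(1-\beta\theta)k$, with which greedy obtains a $1-e^{-(1-\beta\theta)}$ fraction of the optimum of $\tilde G$. These two fractions agree at $\theta=\rho(\beta)$. This leads to Algorithm 2.

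> **Algorithm 2: OPSS under the cardinality constraint**
>
> **Input:** samples, integers $k$ and $r$, $\eta\in(0,1)$, and $0\le\theta\le\min\{1,k/r\}$.
>
> 1. Compute $S^*$ and $\tilde G$ by Algorithm 1.
> 2. Let $u_1,\dots,u_k$ be the nodes chosen by $k$ greedy steps for $f_{\tilde G}$, starting from $\emptyset$.
> 3. Draw $s\in\{\lfloor\theta r\rfloor,\lceil\theta r\rceil\}$ with $\mathbf E[s]=\theta r$.
> 4. Let $T_1$ be a uniformly random subset of $S^*$ of size $\min\{s,|S^*|\}$.
> 5. Let $T_2=\{u_1,\dots,u_{k-s}\}$ and return $T_1\cup T_2$.

Since $s\le\min\{k,r\}$, the output is well defined and feasible.

The analysis uses two lemmas. The first bounds the number of wrongly learned nodes. Write $f_{\max}=\max_{u\in L}f_G(\{u\})$.

**Lemma 5.** *If $\mathcal D$ is $p$-exposing, then*
$$\Pr[B\ne\emptyset]\le mn\,e^{-p\eta t}\qquad\text{and}\qquad\Pr\big[|B|>\eta^2f_{\max}\big]\le\frac{2n^2}{\eta^2}\,e^{-p\eta t}.$$

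The second lemma fixes the parameters. For a finite budget, greedy is slightly better than its limiting guarantee. This surplus pays for all sampling errors, so the ratio suffers no $\epsilon$ loss.

**Lemma 6.** *Let $\beta>0$, let $d\ge1$ be an integer, and write $\rho=\rho(\beta)$. Choose*
$$\eta=\frac1{20d(1+\beta)^2},\qquad\theta\in\big[(1+\tfrac52\eta)\rho,\ (1+3\eta)\rho\big],\qquad y=1-\beta\theta .$$
*Then $\theta,y\in(0,1)$, $\eta\le\rho$, and*
$$\min\big\{(1-\eta)\theta,\ 1-(1-y/d)^d\big\}\ge(1+\eta)\rho .$$

The interval for $\theta$ has length at least $\eta^2/2$, so bisection finds a rational $\theta$ in it in polynomial time. Both lemmas are proved in Section 3.1.1. We first derive from them a more detailed form of Theorem 1.

**Theorem 6.** *Let $\mathcal D$ be $p$-exposing and supported on sets of size at most $r$. Let $\beta=r/k$ and $\delta\in(0,1)$.*

*(a) Take $\eta$ and $\theta$ from Lemma 6 with $d=\min\{k,m\}$. If $t\ge\frac1{p\eta}\ln\frac{2n^2}{\eta^2\delta}$, then with probability at least $1-\delta$, Algorithm 2 satisfies*
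$$\mathbf E[f_G(ALG)]\ge\rho(\beta)f_G(OPT).$$

*(b) Let $A$ be an $\alpha$-approximation algorithm for maximum coverage. In line 2, let $u_1,\dots,u_k$ instead be a uniformly random ordering of $A(\tilde G,k)$, padded to $k$ nodes. Take $\eta=\frac1{m+1}$ and $\theta=\frac{\alpha}{1+\alpha\beta}$. If $t\ge\frac{m+1}{p}\ln\frac{mn}{\delta}$, then with probability at least $1-\delta$,*
$$\mathbf E[f_G(ALG)]\ge\frac{\alpha}{1+\alpha\beta}f_G(OPT).$$

*Proof.* Fix the samples and put $y=1-\beta\theta$, so that $\mathbf E[k-s]=yk$. In both parts $\theta\le1$ and $y>0$, so $\theta$ is a valid input.

Given $s$, each node of $S^*$ lies in $T_1$ with probability $\min\{1,s/|S^*|\}\ge s/r$. Thus each node of $N_G(S^*)$ is covered by $T_1$ with probability at least $\theta$. By the left inequality of (1) and monotonicity,
$$\mathbf E[f_G(ALG)]\ge\theta\,|N_G(S^*)\cap H|+\mathbf E[f_{\tilde G}(T_2)]-|B|.\tag{3}$$

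(a) Write $\rho=\rho(\beta)$. For each node of $N_{\tilde G}(OPT)$, keep one node of $OPT$ that covers it. This gives a set $O$ with $|O|\le d$ and $f_{\tilde G}(O)=f_{\tilde G}(OPT)$.

Let $\psi:[0,\infty)\to[0,1]$ be the piecewise linear function with $\psi(j)=(1-1/d)^j$ at the integers, where $\psi(0)=1$. It is nonincreasing. The variable $k-s$ is supported on two consecutive integers, so
$$\mathbf E[\psi(k-s)]=\psi(yk)\le\psi(yd).$$
Write $yd=a+\phi$ with $a=\lfloor yd\rfloor\le d-1$. Then $\psi(yd)=(1-1/d)^a(1-\phi/d)$. After padding with ones, this is a product of $d$ nonnegative factors with mean $1-y/d$. By the AM–GM inequality it is at most $(1-y/d)^d$. Lemmas 2 and 6 now give
$$\mathbf E[f_{\tilde G}(T_2)]\ge\big(1-(1-y/d)^d\big)f_{\tilde G}(OPT)\ge(1+\eta)\rho\,f_{\tilde G}(OPT).$$

By (2) and Lemma 6, the first term on the right of (3) is at least $(1+\eta)\rho|H|$. Using the right inequality of (1), we obtain
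$$\mathbf E[f_G(ALG)]\ge(1+\eta)\rho\,\big(|H|+f_{\tilde G}(OPT)\big)-|B|\ge(1+\eta)\rho\,f_G(OPT)-|B|.\tag{4}$$
By Lemma 5, with probability at least $1-\delta$ we have $|B|\le\eta^2f_{\max}\le\eta\rho f_G(OPT)$. Substituting this into (4) proves (a).

(b) Since $\eta|H|<1$, inequality (2) forces $H\subseteq N_G(S^*)$. Each node of $A(\tilde G,k)$ lies in $T_2$ with probability $y=1/(1+\alpha\beta)$. Hence
$$\mathbf E[f_{\tilde G}(T_2)]\ge y\alpha f_{\tilde G}(OPT)=\theta f_{\tilde G}(OPT).$$
By Lemma 5, $B=\emptyset$ with probability at least $1-\delta$. In that case (3) and (1) give
$$\mathbf E[f_G(ALG)]\ge\theta\big(|H|+f_{\tilde G}(OPT)\big)\ge\theta f_G(OPT).\qquad∎$$

Theorem 1 is the case $r=k$, with $p=n^{-c}$ by Lemma 1. In part (a) we then have $1/\eta=80\min\{k,m\}\le80n$, which gives the stated sample bound.

For the positive part of Theorem 3, take $r=\lfloor\beta k\rfloor$, and in part (b) let $A$ be exhaustive search. The claim follows because $r/k\le\beta$ and both ratios decrease in $\beta$.

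#### 3.1.1. Proof of Lemmas 5 and 6

*Proof of Lemma 5.* Fix $u\in L$ and $v\in R$ with $(u,v)\notin E$. Let $Z\subseteq\{1,\dots,t\}$ be the set of indices of the samples that miss $v$.

Condition on any value of $Z$ that has positive probability. The samples indexed by $Z$ are then independent, and each follows $\mathcal D$ conditioned on $S\cap N_G(v)=\emptyset$. By Definition 2, each of them contains $u$ with probability at least $p$.

The event $(u,v)\in\tilde E$ requires that $|Z|>\eta t$ and that none of these samples contains $u$. Its probability is therefore at most $e^{-p\eta t}$. A union bound over $u$ gives
$$\Pr[v\in B]\le ne^{-p\eta t},$$
and a union bound over $v$ gives the first claim.

For the second claim, let $R^+=N_G(L)$, so that $|R^+|\le nf_{\max}$. Then $\mathbf E|B\cap R^+|\le n^2f_{\max}e^{-p\eta t}$, and Markov's inequality yields
$$\Pr\big[|B\cap R^+|>\eta^2f_{\max}\big]\le n^2\eta^{-2}e^{-p\eta t}.$$
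This also holds if $f_{\max}=0$, since $R^+$ is then empty.

A node outside $R^+$ is missed by every sample. It can lie in $B$ only if some $u\in L$ appears in no sample. This has probability at most $ne^{-pt}\le n^2\eta^{-2}e^{-p\eta t}$. Adding the two bounds completes the proof. ∎

*Proof of Lemma 6.* We use the inequalities $(1-1/e)\xi\le1-e^{-\xi}\le\xi$ for $\xi\in[0,1]$.

Let $x=1-\beta\rho$. Then $x\in(0,1)$ and $\rho=1-e^{-x}$, so $x/2\le\rho\le x$ and $\rho<1-1/e$. From $1=x+\beta\rho\le(1+\beta)x$ we get $x\ge1/(1+\beta)$. In particular $\rho\ge\frac1{2(1+\beta)}\ge\eta$.

Since $\eta\le1/20$, we have $0<\theta\le1.15\,(1-1/e)<1$ and
$$(1-\eta)\theta\ge\big(1+\tfrac32\eta-\tfrac52\eta^2\big)\rho\ge(1+\eta)\rho .$$

Next, $\beta/(1+\beta)^2\le1/4$ gives $\beta\eta\le1/80$. Hence
$$1>y\ge x-3\beta\eta\rho\ge(1-3\beta\eta)x\ge0.9x>0.$$
It follows that
$$\frac{y^2}{2d}\ge\frac{x^2}{4d}\ge\frac{x}{4d(1+\beta)}=5(1+\beta)\eta x .$$
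Together with $y\ge(1-3\beta\eta)x$, this gives $y+\frac{y^2}{2d}\ge x+5\eta x$. As $\ln(1-\xi)\le-\xi-\xi^2/2$ on $[0,1)$, we obtain $(1-y/d)^d\le e^{-x-5\eta x}$. Therefore
$$1-(1-y/d)^d\ge\rho+e^{-x}\big(1-e^{-5\eta x}\big)\ge\rho+\frac5e\Big(1-\frac1e\Big)\eta x\ge(1+\eta)\rho .$$
The last step uses $\frac5e(1-\frac1e)>1$ and $x\ge\rho$. ∎

### 3.2. A Tight Algorithm under Matroid Constraints

In a matroid, the union of a subsample and a partial greedy solution need not be independent. Algorithm 3 therefore combines the two parts fractionally. The rounding in Lemma 3 does not depend on the objective, so its guarantee also applies to the unknown neighborhoods of the nodes in $H$.

> **Algorithm 3: OPSS under a matroid constraint**
>
> **Input:** samples and a matroid $\mathcal M$.
>
> 1. Take $\eta$ and $\theta$ from Lemma 6 with $\beta=1$ and $d=n$.
> 2. Compute $S^*$ and $\tilde G$ by Algorithm 1.
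> 3. Find $w\in P(\mathcal M)$ maximizing $\sum_{v\in R\setminus H}\sigma_v$, where $\sigma_v=\min\{1,\sum_{u\in N_{\tilde G}(v)}w_u\}$.
> 4. Round $z=\theta\mathbf 1_{S^*}+(1-\theta)w$ by Lemma 3 and return the result.

Line 3 is a linear program. It can be solved in polynomial time by the ellipsoid method, since $P(\mathcal M)$ has a polynomial-time separation oracle (Cunningham, 1984). By Lemma 1, the following statement implies Theorem 4.

**Theorem 7.** *Let $\mathcal D$ be $p$-exposing and supported on $\mathcal M$, and let $\eta=1/(80n)$. If $t\ge\frac1{p\eta}\ln\frac{2n^2}{\eta^2\delta}$, then with probability at least $1-\delta$, Algorithm 3 satisfies $\mathbf E[f_G(ALG)]\ge\rho^*f_G(OPT)$.*

*Proof.* Since $S^*\in\mathcal M$, we have $z\in P(\mathcal M)$, and the output is feasible.

Each node of $N_G(S^*)$ has a neighbor $u$ with $z_u\ge\theta$. By Lemma 3, inequality (2) and Lemma 6,
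$$\mathbf E|N_G(ALG)\cap H|\ge(1+\eta)\rho^*|H|.$$

Let $y=1-\theta$ and $v\in R\setminus H$. We apply Lemma 3 and then the AM–GM inequality, padding the product to $n$ factors:
$$\Pr[v\notin N_{\tilde G}(ALG)]\le\prod_{u\in N_{\tilde G}(v)}(1-yw_u)\le(1-y\sigma_v/n)^n .$$
The function $\sigma\mapsto1-(1-y\sigma/n)^n$ is concave on $[0,1]$ and vanishes at $0$. Hence
$$\Pr[v\in N_{\tilde G}(ALG)]\ge\big(1-(1-y/n)^n\big)\sigma_v\ge(1+\eta)\rho^*\sigma_v .$$
The vector $\mathbf 1_{OPT}$ is feasible in line 3, so $\sum_v\sigma_v\ge f_{\tilde G}(OPT)$. Together with (1), these bounds give inequality (4) with $\rho=\rho^*$.

Every node of $L$ lies in some set in the support of $\mathcal D$. Thus every singleton is independent, and $f_{\max}\le f_G(OPT)$. By Lemma 5, $|B|\le\eta\rho^*f_G(OPT)$ with probability at least $1-\delta$, and the theorem follows from (4). ∎

## 4. Hardness Results for OPSS

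All our hardness results use the *block distribution* $\mathcal P_{r,b}$. The set $L$ consists of blocks $L_0,\dots,L_{r-1}$ of size $b$, and a sample takes one uniformly random node from each block, independently.

Every sample has size $r$, and every marginal equals $1/b=r/n\ge1/n$. Moreover,
$$\Pr[S\cap I=\emptyset]=\prod_i\big(1-|I\cap L_i|/b\big).$$
Assumption 1.3 follows block by block, because $0\le1-a-a'\le(1-a)(1-a')$ whenever $a,a'\ge0$ and $a+a'\le1$. In particular, $\mathcal P_{k,b}$ satisfies Assumption 1 with $c=1$.

### 4.1. The Ratios $\rho(\beta)$ and $1/(1+\beta)$ Are Optimal

The next theorem completes the proof of Theorem 3. Part (b) with $\beta=1$ is Theorem 2. Part (a) extends the $1/2$ bound of Chen et al. (2020) by essentially their argument.

**Theorem 8.** *Fix a rational $\beta>0$ and a constant $\epsilon>0$. Consider OPSS with constraint $\mathcal M_{\le k}$ over the known distributions $\mathcal P_{r,b}$, where $r=\lfloor\beta k\rfloor$ and $k,b$ are part of the input.*

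*(a) No algorithm has ratio $1/(1+\beta)+\epsilon$.*

*(b) No polynomial-time algorithm has ratio $\rho(\beta)+\epsilon$, unless $\mathrm{NP}=\mathrm{RP}$.*

We place a visible instance in $L_0$ and hide a valuable block among the others. Let $r\ge2$, let $F=(L_0,U,E_F)$ be a bipartite graph, and let $W$ be a set of new nodes. For $1\le i\le r-1$, define a graph $G_i$ with right side $U\cup W$. Its edges are those of $F$ together with all pairs in $L_i\times W$. Put
$$\bar f(T)=\frac1{r-1}\sum_{i=1}^{r-1}f_{G_i}(T).$$

**Lemma 7.** *The structured samples do not depend on $i$ and can be generated efficiently from $F$ and $W$. If $|T|\le k$ and $j=|T\cap L_0|$, then*
$$\bar f(T)\le f_F(T\cap L_0)+\frac{k-j}{r-1}|W|.\tag{5}$$
*Suppose further that at most $k$ nodes of $L_0$ suffice to cover $U$. Let $T$ be the output of an algorithm with ratio $\alpha$, run with enough samples for failure probability $\delta$. Then, in expectation over both the samples and the coins,*
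$$\mathbf E[\bar f(T)]\ge(1-\delta)\,\alpha\,\big((1-1/k)|U|+|W|\big).\tag{6}$$

*Proof.* Every sample meets every block, so $N_{G_i}(S)=N_F(S\cap L_0)\cup W$ for all $i$. This proves the first claim. Inequality (5) holds because $T$ meets at most $k-j$ of the blocks $L_1,\dots,L_{r-1}$.

For (6), take a cover of $U$ with at most $k$ nodes. If it has exactly $k$ nodes, one of them is the only neighbor in the cover of at most $|U|/k$ nodes, and we discard it. Adding any node of $L_i$ shows that the optimum of $G_i$ is at least $(1-1/k)|U|+|W|$. So $\mathbf E[f_{G_i}(T)]$ is at least the right side of (6) for each $i$. The distribution of $T$ is the same for all $i$, and averaging over $i$ gives (6). ∎

*Proof of Theorem 8.* (a) Let $b=k$, let $F$ be a perfect matching with $|U|=k$, and let $|W|=r-1$. By (5), $\bar f(T)\le k$ for every feasible $T$. By (6), an algorithm with ratio $\alpha$ satisfies
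$$(1-\delta)\alpha\le\frac{k}{k+r-2}.$$
Letting $k\to\infty$ and then $\delta\to0$ gives $\alpha\le1/(1+\beta)$.

(b) Write $\rho=\rho(\beta)$, $x=1-\beta\rho$ and $\lambda=\beta e^{-x}$, and recall that $\rho=1-e^{-x}$. Suppose that a polynomial-time algorithm has ratio $\rho+\epsilon\le1$. Fix a rational $\tau$ with
$$1-\frac1e<\tau<1-\frac1e+\frac{\epsilon}{4e}.$$
We solve the problem of Lemma 4 in polynomial time with one-sided error.

*The reduction.* Let $(F,k)$ be an instance. We may assume that $k$ exceeds any given constant, since otherwise exhaustive search takes polynomial time. We may also assume that $k\le b:=|L_0|$. Replacing each node of $U$ by $k$ copies ensures that $M:=|U|\ge k$.

Choose $W$ so that $|W|$ differs from $\lambda M$ by at most $1$. Such a size can be computed in polynomial time by bisection. Then proceed as follows.

1. Generate the polynomially many samples that the algorithm needs for $\delta=\epsilon/2$, and obtain its output $T$.
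2. Extend $T\cap L_0$ to $k$ nodes of $L_0$ by greedy steps for $f_F$.
3. Accept if these nodes cover more than $\tau M$ nodes of $U$.

A No instance is never accepted. Consider a Yes instance from now on. With $j=|T\cap L_0|$ and $\xi=j/k\in[0,1]$, call $T$ *good* if
$$f_F(T\cap L_0)\ge(1-e^{-\xi}+\epsilon/4)M .$$

*A good output leads to acceptance.* Apply Lemma 2 with $O$ a cover of $U$ and $d=k$. After the $k-j$ greedy steps, the number of uncovered nodes of $U$ is at most
$$(1-1/k)^{k-j}\big(e^{-\xi}-\epsilon/4\big)M\le e^{-(1-\xi)}\big(e^{-\xi}-\epsilon/4\big)M\le\Big(\frac1e-\frac{\epsilon}{4e}\Big)M .$$
This is less than $(1-\tau)M$, so we accept.

*The output is good with constant probability.* Let $V=(1+\lambda)M$. Below, $o(1)$ denotes terms that tend to $0$ as $k\to\infty$, uniformly in $F$ and $T$. Since $M\ge k$ and $r=\lfloor\beta k\rfloor$, we have
$$|W|=(\lambda+o(1))M\qquad\text{and}\qquad\frac{k}{r-1}|W|=(e^{-x}+o(1))M .$$
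If $T$ is not good, then (5) gives
$$\bar f(T)\le\big(h(\xi)+\epsilon/4+o(1)\big)M,\qquad\text{where }h(\xi)=1-e^{-\xi}+e^{-x}(1-\xi).$$
The function $h$ is concave and $h'(x)=0$. Therefore
$$h(\xi)\le h(x)=\rho+e^{-x}\beta\rho=\rho(1+\lambda),$$
and so $\bar f(T)\le(\rho+\epsilon/4+o(1))V$ whenever $T$ is not good. Every $T$ satisfies $\bar f(T)\le M+|W|=(1+o(1))V$. Combining the two cases,
$$\mathbf E[\bar f(T)]\le\big(\rho+\epsilon/4+\Pr[T\text{ is good}]+o(1)\big)V .$$
On the other hand, (6) and $\rho+\epsilon\le1$ give
$$\mathbf E[\bar f(T)]\ge(1-\epsilon/2)(\rho+\epsilon)(1-o(1))V\ge\big(\rho+\epsilon/2-o(1)\big)V .$$
Hence $\Pr[T\text{ is good}]\ge\epsilon/4-o(1)\ge\epsilon/8$ for large $k$.

After $O(1/\epsilon)$ independent repetitions, a Yes instance is accepted with probability at least $2/3$, and a No instance is never accepted. By Lemma 4, $\mathrm{NP}=\mathrm{RP}$. ∎

### 4.2. Probabilistic Coverage Has No Constant Approximation

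Our algorithms rely on the fact that one sample collects nearly all the value that cannot be learned. With probabilistic edges, a sample may collect only an $O(1/k)$ fraction of this value.

*Proof of Theorem 5.* Take the distribution $\mathcal P_{k,k}$ and $R=\{v\}$. For $0\le i\le k-1$, let $f_i$ be the probabilistic coverage function with $\pi_{uv}=1/k$ for $u\in L_i$ and $\pi_{uv}=0$ otherwise.

Each sample contains exactly one node of $L_i$. It therefore covers $v$ with probability $1/k$, whatever $S$ and $i$ are. So the output $T$ of any algorithm has the same distribution for all $i$.

Since $f_i(T)\le|T\cap L_i|/k$ and $|T|\le k$, we have $\sum_if_i(T)\le1$. Thus $\mathbf E[f_i(T)]\le1/k$ for some $i$. The optimum of $f_i$ is
$$f_i(L_i)=1-(1-1/k)^k\ge1-1/e.$$
Taking $\delta=1/5$, an algorithm with ratio $\alpha$ must satisfy $\frac45(1-1/e)\alpha\le1/k$. This implies $\alpha<2/k$. ∎

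## 5. Future Work

Our ratios are tight in the worst case over distributions, but particular distributions can be easier. For example, Chen et al. (2020) obtain $1-1/e-\epsilon$ for uniform samples of size $k$ in a wide parameter range, although these have the same marginals as our hard distribution. It would be interesting to find one efficient algorithm that attains the best ratio for each distribution. We also do not know whether the factor $\min\{k,m\}$ in our sample bound is necessary. For probabilistic coverage, it remains to identify which dependent distributions allow a constant ratio.
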